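# Population Stratification with Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Population stratification can be modelled as clustering $2N$ bit vectors of length $k$, drawn from two product distributions. Chaudhuri, Halperin, Rao and Zhou gave two approaches to this problem. One is based on max-cut and is governed by the average $\ell_2^2$ distance $\gamma$ between the populations. The other is based on an $\ell_1$ objective and is governed by the average $\ell_1$ distance $\alpha$. On clean data the first has the better guarantee.

We ask how many bits of *every* individual may be wrong, when the errors are placed by an adversary. For every pair of populations and every $L$, we determine the number of errors $T_L$ at which the correct partition becomes indistinguishable from one with $L$ swapped pairs. The threshold is sharp, and a reweighted form of the $\ell_1$ objective attains it with limited data. The parameters $\gamma$ and $\alpha$ describe the two ends of this one curve: $T_1$ lies between $\gamma k/4$ and $\gamma k/2$, and $T_L$ tends to $\alpha k/4$.

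We also give two polynomial time algorithms. The first reaches the sharp threshold for exact recovery when the features are weak or equally informative. The second works for general $L$, losing a constant factor in the number of errors tolerated and a logarithmic factor in the number of individuals misclassified.

## 1 Introduction

Before genetic variants can be associated with a disease, the participants of a study must be sorted by ancestry. Chaudhuri, Halperin, Rao and Zhou [5] analyzed the following model of this task. There are two populations with unknown frequency vectors $p_1,p_2\in[0,1]^k$. We see $N$ unlabelled individuals from each, and an individual from population $j$ has feature $f$ with probability $p_j(f)$, independently of everything else. Put
$$\alpha_f=|p_1(f)-p_2(f)|,\qquad \alpha=\frac1k\sum_f\alpha_f,\qquad \gamma=\frac1k\sum_f\alpha_f^2,\qquad \beta=\max_f\alpha_f .$$

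Two objective functions are studied in [5]. Up to logarithmic factors, a maximum balanced cut finds the correct partition when $k\ge1/\gamma$ and $Nk\ge1/\gamma^2$. The second objective is $g(S,\bar S)=\sum_f|N_f(S)-N_f(\bar S)|$, where $N_f$ counts the carriers of feature $f$. Its guarantee has $\alpha^2$ in place of $\gamma$. Since $\gamma\ge\alpha^2$, it is not clear what $g$ and $\alpha$ are good for.

We find a role for them by allowing errors in the data. Genotyping errors can be systematic, so we let an adversary inspect the sample and flip up to $t$ bits of each individual. How large can $t$ be?

If $p_1$ and $p_2$ are known, a vote over the features tolerates $t$ up to about $\alpha k/2$. One might expect the same with unknown frequencies once $N$ is large. This is false, because the adversary can attack an individual through the bits of everyone else. Suppose that all $\alpha_f$ equal $\alpha$. Reversing the apparent direction of one feature costs $\alpha$ flips per individual on average. Reversing a suitable $\alpha$ fraction of the features makes two chosen individuals appear to have changed places. The attack therefore costs only about $\alpha^2k=\gamma k$ flips per individual.

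Our main result (Theorem 3.1) gives the exact cost $T_L$ of making $L$ pairs ambiguous. Below $(1-\eta)T_L$, an $\ell_1$ comparison prefers the correct partition to every partition with $L$ swapped pairs. Above $(1+\eta)T_L$, no method can tell the two apart. The comparison is the one made by $g$, with a different weight on the swapped individuals. The theorem holds for all $p_1,p_2$, provided that $k=\Omega(\log N/\alpha^2)$ and $Nk=\Omega(\log N/\alpha^4)$.

When the frequencies are bounded away from $0$ and $1$, the threshold has the order of
$$R(L)=\sum_f\min\bigl(\alpha_f,\ \sqrt L\,\alpha_f^2\bigr).$$
In this case the best possible number of misclassified individuals is $\Theta((t/\gamma k)^2)$, for $t/\gamma k$ between $1$ and a small multiple of $\min(1/\beta,\sqrt N)$.

As an example, let all frequencies differ by $0.05$, and let $N$ and $k/\log N$ be large. With known frequencies, an error rate of $2.5\%$ is tolerable. With unknown frequencies, the limit is $1.25\%$ for classifying almost everyone and about $0.12\%$ for classifying everyone.

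Theorem 3.1 is a structural result, since its estimator takes exponential time. In polynomial time we recover the partition exactly for $t$ up to $\gamma k/(2+2\beta)$ (Theorem 4.4). For $t$ up to a constant fraction of $R(L)$, we misclassify at most $2L\log 2k$ individuals (Theorem 4.5). We do not know whether $T_L$ itself can be reached in polynomial time for general $L$.

### 1.1 Related Work

On clean data, spectral and semidefinite methods are known to work with limited data [4, 7, 18]. In particular, Zhou [18] obtains exact recovery in polynomial time when $\min(\gamma k,Nk\gamma^2)=\Omega(\log N)$, and Ndaoud [16] found the sharp condition for Gaussians. Theorem 4.4 keeps this data requirement, apart from a mild condition $N=\Omega(\log Nk)$, while every individual is corrupted.

Much of the work on robust clustering limits the number of corrupted points [11]. In the stochastic block model, it limits the total number of corrupted edges or nodes [9, 12, 15]. Such an adversary can erase a point entirely, so the goal there is approximate recovery. Awasthi, Chatziafratis, Chen and Vijayaraghavan [1] let every point move in $\ell_q$, $q\ge2$, and obtain approximate clusterings. Delgosha, Hassani and Pedarsani [6] study sparse attacks on classifiers for a Gaussian mixture.

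The link between adversarial errors and optimal transport is well known [2]. The closest work to ours is that of Liu, Park, Rekatsinas and Tzamos [13] on mean estimation. They show that a Hamming coupling distance governs indistinguishability under coordinate-level corruption, up to constant factors. With the features viewed as samples, our adversary is one of theirs. We solve the transport problem that arises for two partitions exactly, and show that its dual solution is the reweighted objective of [5]. We know of no earlier sharp threshold for clustering under such errors.

Several of our tools are borrowed. Building an estimator from pairwise tests goes back to Le Cam and Birgé [3]. Our analysis of relaxations follows the pattern of [8, 18], and the clipped loss is Huber's [10]. Reclassifying two halves alternately comes from [5], and analyzing such an iteration uniformly over the current labels follows [14, 16].

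## 2 The Comparison Score

In this section we define the score and the threshold, and estimate the size of the threshold.

### 2.1 Some Notation

Let $N\ge2$. A *partition* is a vector in $\{\pm1\}^{2N}$ with sum zero, taken up to sign. The correct partition is $\sigma$, with $\sigma_i=1$ on population 1. The number of individuals that a labelling *misclassifies* is its Hamming distance to the nearer of $\pm\sigma$.

The clean data is a matrix $X\in\{0,1\}^{2N\times k}$ with rows $X_i$ and columns $X^f$. With $d=p_1-p_2$ and $\mu=(p_1+p_2)/2$, we write
$$X_i=\mu+\sigma_id/2+\xi_i .$$
The entries of the $\xi_i$ are independent and centered, and each ranges over an interval of length one. We observe a bit matrix $Y$ with rows $Y_i=X_i+e_i$, where $\|e_i\|_1\le t$. All our upper bounds hold for all such $Y$ simultaneously.

Two partitions $s,s'$ are at *distance* $L\le N/2$ if their signs can be chosen so that they differ on $2L$ individuals. We fix one such choice for each unordered pair. These $2L$ individuals form the *swapped* set $S$, and the others form the *unswapped* set $U$. Both partitions split each of these sets evenly.

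### 2.2 The Score and Its Expectation

Given $s,s'$ at distance $L\ge1$, estimate $d$ separately from the two sets:
$$a=\frac1{N-L}\sum_{i\in U}s_iY_i,\qquad b=\frac1L\sum_{i\in S}s_iY_i .$$
For $\lambda\in[0,1]$, the *comparison score* is
$$\Delta_\lambda(s,s';Y)=\tfrac12\|(1-\lambda)a+\lambda b\|_1-\tfrac12\|(1-\lambda)a-\lambda b\|_1=\sum_fM\bigl((1-\lambda)a_f,\lambda b_f\bigr),$$
where $M(x,y)=\operatorname{sign}(xy)\min(|x|,|y|)$. Exchanging $s$ and $s'$ negates $b$, and hence the score. For $\lambda=L/N$, the score is $(g(s)-g(s'))/2N$.

For any $\sigma'$ at distance $L$ from $\sigma$, define
$$T_L(\lambda)=\tfrac12\,\mathbf E\,\Delta_\lambda(\sigma,\sigma';X),\qquad T_L=\max_{0\le\lambda\le1}T_L(\lambda),$$
and let $\lambda_L$ be a maximizer. These quantities depend only on $N$, $L$ and the unordered pairs $\{p_1(f),p_2(f)\}$.

**Lemma 2.1.** $|\Delta_\lambda(s,s';Y)-\Delta_\lambda(s,s';X)|\le2t$.

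**Proof.** The errors move each of $a$ and $b$ by at most $2t$ in $\ell_1$, and $M$ is 1-Lipschitz in each argument. □

To compute $T_L$, fix a feature $f$. Exchanging $p_1(f)$ and $p_2(f)$ negates both $a_f$ and $b_f$ in distribution, so assume $d_f\ge0$. Let $\zeta$ be the difference of two independent bits with means $p_1(f)$ and $p_2(f)$. Let $W_n$ be the average of $n$ independent copies of $\zeta$, and put
$$\nu_n(x)=\Pr[W_n=x]-\Pr[W_n=-x]\quad(x>0),\qquad F_n(r)=\sum_{x>r}\nu_n(x)\quad(r\ge0).$$
We suppress the dependence of $\nu_n$ and $F_n$ on $f$.

**Lemma 2.2.** *We have $\nu_n\ge0$. The function $F_n$ is nonincreasing, is at most $1$, vanishes for $r\ge1$, and satisfies*
$$\int_0^\infty F_n\,dr=\alpha_f,\qquad\int_0^\infty r^2F_n\,dr\le\alpha_f\Bigl(\frac{\alpha_f^2}3+\frac1n\Bigr).$$
*Moreover $T_L(0)=T_L(1)=0$, and for $0<\lambda<1$,*
$$2T_L(\lambda)=\sum_f\sum_{x,y>0}\min\bigl((1-\lambda)x,\lambda y\bigr)\,\nu_{N-L}(x)\nu_L(y)=\sum_f\int_0^\infty F_{N-L}\Bigl(\frac r{1-\lambda}\Bigr)F_L\Bigl(\frac r\lambda\Bigr)dr.\tag{2.1}$$

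**Proof.** Since $\Pr[\zeta=1]\ge\Pr[\zeta=-1]$, a sequence of values with positive sum is at least as likely as its negative. Thus $\nu_n\ge0$, and the first properties of $F_n$ follow.

The two integrals equal $\mathbf EW_n$ and $\mathbf EW_n^3/3$. Using $\mathbf E\zeta=\mathbf E\zeta^3=\alpha_f$ and $\mathbf E\zeta^2\le1$, we get
$$n^3\,\mathbf EW_n^3\le n\alpha_f+3n(n-1)\alpha_f+n^3\alpha_f^3\le3n^2\alpha_f+n^3\alpha_f^3 .$$

On clean data, $a_f$ and $b_f$ are independent and distributed as $W_{N-L}$ and $W_L$. As $M$ is odd in each argument, the first formula in (2.1) follows. The second uses $\min(x,y)=\int_0^\infty\mathbf 1[x>r]\,\mathbf 1[y>r]\,dr$. □

By (2.1), $T_L(\lambda)$ is concave. For $L=N/2$ it is symmetric about $\lambda=1/2$, so the optimal score there is exactly the one given by $g$.

**Lemma 2.3.** *For $1\le L\le N/2$:*

(a) $\max(\gamma k/4,\ R(L)/17)\le T_L(1/2)\le T_L\le\min(2T_L(1/2),\ \alpha k/4)$.

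(b) *If all frequencies lie in $[q,1-q]$, then $T_L\le R(L)/(2\sqrt q)$.*

(c) $T_1\le\sum_f\alpha_f^2/(2+2\alpha_f)\le\gamma k/2$.

(d) *For fixed $p_1,p_2$, we have $T_L\to\alpha k/4$ as $L\to\infty$.*

**Proof.** (a) By (2.1), $T_L(1/2)=\frac14\sum_f\int F_{N-L}F_L$. Chebyshev's integral inequality says that $\int_0^hFF'\ge\frac1h\int_0^hF\int_0^hF'$ for any two nonincreasing functions $F,F'$. Taking $h=1$ gives the bound $\gamma k/4$.

Next take $h=2(\alpha_f^2/3+1/L)^{1/2}$. By Lemma 2.2 and Markov's inequality, both $F_L$ and $F_{N-L}$ have integral at least $3\alpha_f/4$ over $[0,h]$. Hence
$$\int F_{N-L}F_L\ge\frac{9\alpha_f^2}{16h}\ge\frac{9\sqrt3}{64}\min(\alpha_f,\sqrt L\alpha_f^2),$$
which gives the bound $R(L)/17$.

For the upper bounds, the integral in (2.1) is at most $\int F_{N-L}F_L$ by monotonicity. It is at most $\min(\lambda,1-\lambda)\alpha_f$ because $F_n\le1$.

(b) The integral in (2.1) is at most $\alpha_fF_L(0)$. The number $F_L(0)$ is at most the total variation distance between the laws of the $2L$ swapped bits before and after exchanging $p_1(f)$ and $p_2(f)$. The relative entropy of these laws is
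$$L\,d_f\bigl(\operatorname{logit}p_1(f)-\operatorname{logit}p_2(f)\bigr)\le2L\alpha_f^2/q .$$
Pinsker's inequality gives $F_L(0)\le\min(1,\alpha_f\sqrt{L/q})$.

(c) Since $F_1=\alpha_f$ on $[0,1)$, the integral in (2.1) is at most $\alpha_f\min(\lambda,(1-\lambda)\alpha_f)\le\alpha_f^2/(1+\alpha_f)$.

(d) By the law of large numbers, $\mathbf EM(a_f/2,b_f/2)\to\alpha_f/2$. Now use the upper bound in (a). □

## 3 The Threshold

### 3.1 Our Results

For partitions at distance $L$, say that $s$ *beats* $s'$ if $\Delta_{\lambda_L}(s,s';Y)>0$. The *radius* of $s$ is the largest distance from $s$ to another partition that it does not beat, or $0$ if there is none. Our estimator $\hat\sigma$ is a partition of least radius.

Let $\Lambda(x)$ be the largest $L\le N/2$ with $T_L\le x$, or $0$ if there is none. A *random orientation* of $(p_1,p_2)$ exchanges $p_1(f)$ and $p_2(f)$ with probability $1/2$, independently for each $f$. This changes none of $\alpha_f$, $T_L$ and $\lambda_L$.

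**Theorem 3.1.** *There is an absolute constant $C$ for which the following holds. Let $0<\eta<1$, and suppose that*
$$k\ge\frac{C\log N}{\eta^2\alpha^2},\qquad Nk\ge\frac{C\log N}{\eta^2\alpha^4}.\tag{3.1}$$

(a) *With probability at least $1-1/N$, for every $L$ with $t\le(1-\eta)T_L$, the correct partition beats all partitions at distance $L$. On this event, $\hat\sigma$ misclassifies at most $2\Lambda(t/(1-\eta))$ individuals.*

(b) *Let $t\ge(1+\eta)T_L$, and let $\sigma,\sigma'$ be at distance $L$. Under a random orientation, there are adversaries for $\sigma$ and for $\sigma'$ whose outputs are within total variation distance $1/N$. Hence, for every algorithm, there are an orientation, a partition and an adversary for which it misclassifies at least $\Lambda(t/(1+\eta))$ individuals with probability at least $\frac12-\frac1{2N}$.*

*Part (b) needs only $\gamma k\ge C\eta^{-2}\log N$ in place of (3.1).*

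In particular, the sharp threshold for exact recovery is $\min_LT_L$. By Lemma 2.3, it always lies in $[\gamma k/4,\gamma k/2]$.

The estimator is given the weights $\lambda_L$, while the lower bound applies even to algorithms that know every pair $\{p_1(f),p_2(f)\}$. If nothing is known, one can use $\lambda=1/2$ throughout. The same proof then gives (a) with $T_L(1/2)\ge T_L/2$ in place of $T_L$.

We prove (a) by showing that all the clean scores are close to their expectations. We prove (b) by constructing a coupling whose cost is exactly (2.1).

### 3.2 The Correct Partition Wins

**Lemma 3.2.** *Under (3.1), with probability at least $1-1/N$, every $L$ and every $\sigma'$ at distance $L$ from $\sigma$ satisfy $\Delta_{\lambda_L}(\sigma,\sigma';X)>2(1-\eta)T_L$.*

**Proof.** Fix $\sigma'$ and $\lambda=\lambda_L$. The terms $\phi_f=M((1-\lambda)a_f,\lambda b_f)$ are independent, and
$$|\phi_f|\le\alpha_f+|a_f-d_f|,\qquad\bigl|\phi_f-M((1-\lambda)d_f,\lambda d_f)\bigr|\le|a_f-d_f|+|b_f-d_f| .$$
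The sub-Gaussian norms of $a_f-d_f$ and $b_f-d_f$ are $O(N^{-1/2})$ and $O(L^{-1/2})$. So the squared sub-Gaussian norm of $\phi_f-\mathbf E\phi_f$ is $O(\min(\alpha_f^2,1/L)+1/N)$. By Hoeffding's inequality for sub-Gaussian sums [17, Section 2.6] and Lemma 2.3(a), the conclusion fails for $\sigma'$ with probability at most
$$2\exp\bigl(-c_0\eta^2R(L)^2/v\bigr),\qquad v=\sum_f\min(\alpha_f^2,1/L)+\frac kN,$$
where $c_0>0$ is an absolute constant.

The features with $\alpha_f\ge\alpha/2$ carry at least half of $\sum_f\alpha_f$. Therefore
$$R(L)\ge\tfrac k4\min(\alpha,\sqrt L\alpha^2).\tag{3.2}$$
If $\sqrt L\alpha\ge1$, we use $Lv\le2k$ to get $Lv/R(L)^2\le32/(k\alpha^2)$. Otherwise we use $Lv\le\sqrt LR(L)+kL/N$ to get
$$\frac{Lv}{R(L)^2}\le\frac4{k\alpha^2}+\frac{16}{Nk\alpha^4}.$$
In both cases, (3.1) makes the failure probability at most $N^{-2L-2}$. There are at most $N^{2L}$ partitions at distance $L$, and a union bound finishes the proof. □

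**Proof of Theorem 3.1(a).** The first claim follows from Lemmas 2.1 and 3.2. It shows that $\sigma$ has radius at most $\Lambda(t/(1-\eta))$, and so the same is true of $\hat\sigma$. Two distinct partitions cannot beat each other. Hence their distance is at most the larger of their radii. □

### 3.3 The Adversary

**Lemma 3.3 (Coupling Lemma).** *Let $\sigma,\sigma'$ be at distance $L$. Let $X$ and $X'$ be clean samples for these partitions, each under a random orientation. They can be coupled, independently across columns, so that $\mathbf E\|X_i-X_i'\|_1\le2T_L$ for every $i$.*

**Proof.** Fix a feature, and define $a_f,b_f$ using $\sigma$. Let $P_U^+$ and $P_S^+$ be the laws of its bits on $U$ and on $S$, under $\sigma$ and the orientation with $d_f\ge0$. Let $P_U^-$ and $P_S^-$ be the laws under the other orientation. The column has laws
$$\pi=\tfrac12(P_U^+\otimes P_S^++P_U^-\otimes P_S^-),\qquad\pi'=\tfrac12(P_U^+\otimes P_S^-+P_U^-\otimes P_S^+)$$
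under $\sigma$ and $\sigma'$. Their difference factors:
$$\pi-\pi'=\tfrac12(P_U^+-P_U^-)\otimes(P_S^+-P_S^-).$$

Let $A$ and $\bar A$ be the positive and negative parts of $P_U^+-P_U^-$. As in Lemma 2.2, $A$ is the restriction of this difference to $\{a_f>0\}$, and it gives mass $\nu_{N-L}(x)$ to $\{a_f=x\}$. The measure $\bar A$ is obtained from $A$ by exchanging the two sides of $U$. Define $B$ and $\bar B$ on $S$ in the same way. Then
$$(\pi-\pi')_+=\tfrac12(A\otimes B+\bar A\otimes\bar B),\qquad(\pi-\pi')_-=\tfrac12(\bar A\otimes B+A\otimes\bar B).$$

We define a random *reflection of $U$*. Suppose that one side of $U$ has $j$ more ones than the other. Turn $j$ uniformly chosen ones of that side into zeros, and $j$ uniformly chosen zeros of the other side into ones. This exchanges the two counts of ones.

The measures $A$ and $\bar A$ are invariant under permutations within each side. So the reflection carries each of them to the other, and it preserves $|a_f|$. By the same invariance, given $|a_f|=x$, it flips each individual of $U$ with probability $x$. The reflection of $S$ is defined likewise.

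Now choose any numbers $\theta_f(x,y)\in[0,1]$. On the common part $\min(\pi,\pi')$, let the two columns agree. On $(\pi-\pi')_+$, reflect $U$ with probability $\theta_f(|a_f|,|b_f|)$, and reflect $S$ otherwise. On each level set of $(|a_f|,|b_f|)$, either reflection carries $(\pi-\pi')_+$ to $(\pi-\pi')_-$. We have therefore coupled $\pi$ with $\pi'$.

Summed over the features, the expected numbers of flips of an individual in $U$ and of one in $S$ are
$$c_U=\sum_{f,x,y}\theta_f(x,y)\,x\,\nu_{N-L}(x)\nu_L(y),\qquad c_S=\sum_{f,x,y}(1-\theta_f(x,y))\,y\,\nu_{N-L}(x)\nu_L(y).$$
Both are affine in the finitely many variables $\theta$. By the minimax theorem and (2.1),
$$\min_\theta\max(c_U,c_S)=\max_\lambda\min_\theta\bigl[(1-\lambda)c_U+\lambda c_S\bigr]=\max_\lambda2T_L(\lambda)=2T_L.\qquad\square$$

**Proof of Theorem 3.1(b).** Take the coupling of Lemma 3.3. Form $Y$ by copying each column from $X$ or from $X'$, according to independent fair coins. Each of the $4N$ distances $\|Y_i-X_i\|_1$ and $\|Y_i-X_i'\|_1$ is a sum of independent indicators, with mean at most $T_L$. By the Chernoff bound, it exceeds $t$ with probability at most $e^{-\eta^2T_L/3}$. Since $T_L\ge\gamma k/4\ge\alpha^2k/4$, these probabilities sum to at most $1/N$.

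Each adversary draws $Y$ from its conditional law given the clean sample. It outputs $Y$ if that is within budget, and the clean sample otherwise. The two output laws are then within total variation distance $1/N$.

No labelling misclassifies fewer than $L$ individuals with respect to both $\sigma$ and $\sigma'$. So for one of the two partitions, the algorithm misclassifies at least $L$ individuals with probability at least $\frac12-\frac1{2N}$. By averaging, this also holds for some fixed orientation. □

## 4 Polynomial Time Algorithms

Both algorithms in this section obtain a rough partition from a convex program and then repair it.

### 4.1 Preliminaries

Fix $L\ge1$, and put
$$\tau=L^{-1/2},\qquad\omega_f=\frac1{\max(\tau,\alpha_f)},\qquad R=R(L)=\sum_f\omega_f\alpha_f^2,\qquad H=\tau R .$$
We assume that
$$H\ge C\log N,\qquad NH^2\ge Ck\log N,\qquad N\ge CL\log(Nk).\tag{4.1}$$
For $L=1$, we have $\omega_f=1$ and $H=R=\gamma k$. For $L\le1/\alpha^2$, (3.2) gives $H\ge\alpha^2k/4$, so the first two conditions follow from (3.1) with a larger constant. Raising $L$ beyond $1/\alpha^2$ increases $R$ by a factor of at most $4$.

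For $z\in\mathbb R^k$, let $\operatorname{ex}_\kappa(z)=\sum_f(|z_f|-\kappa)_+$. For every $u\in\mathbb R^k$,
$$|\langle u,z\rangle|\le\kappa\|u\|_1+\|u\|_\infty\operatorname{ex}_\kappa(z).\tag{4.2}$$
We use this inequality when the adversary chooses $u$ after seeing $z$.

**Lemma 4.1.** *Let $z=\sum_ic_i\xi_i$, where $c$ is fixed and $\|c\|_2^2\le1/n$. If $n\kappa^2\ge\log2k$, then $\Pr[\operatorname{ex}_\kappa(z)>x/(n\kappa)]\le e^{1-x}$.*

**Proof.** By Hoeffding's inequality, $\Pr[|z_f|>\kappa+y]\le2e^{-2n(\kappa+y)^2}\le e^{-4n\kappa y}/k$ for $y\ge0$. Hence $\mathbf E\exp(n\kappa(|z_f|-\kappa)_+)\le1+1/(3k)$. Multiply over $f$ and apply Markov's inequality. □

Let $\Xi$ be the matrix with rows $\xi_i$. Let $G_{ij}=\sum_f\omega_f\xi_{if}\xi_{jf}$ for $i\ne j$, and $G_{ii}=0$.

**Lemma 4.2.** *Fix $\varepsilon>0$ and a family $\mathcal C$ of at most $5^N$ vectors $c$ with $\|c\|_2^2\le5/N$. If (4.1) holds with $C$ large enough in terms of $\varepsilon$, then the following hold with probability at least $1-1/(2N)$.*

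(i) *$|\sum_f\omega_fd_f\xi_{if}|\le\varepsilon R$ for all $i$, and likewise with the sum restricted to $\alpha_f\le\tau/2$.*

(ii) *$\|G\|\le\varepsilon NR$ and $\|G\sigma\|_\infty\le\varepsilon NR$.*

(iii) *$\|\frac1N\sum_i\sigma_i\xi_i\|_\infty\le\varepsilon\tau$, and $\|\Xi\|^2\le C_0(k+N)$ for an absolute constant $C_0$.*

(iv) *$\operatorname{ex}_{\varepsilon\tau}(\sum_ic_i\xi_i)\le\varepsilon R$ for all $c\in\mathcal C$.*

**Proof.** (i) We have $\sum_f\omega_f^2d_f^2\le R/\tau=R^2/H$. By Hoeffding's inequality, each bound fails with probability at most $2e^{-2\varepsilon^2H}$.

(ii) Conditioning on $\xi_i$, Hoeffding's inequality gives $\Pr[|(G\sigma)_i|>\varepsilon NR]\le2e^{-\varepsilon^2NH^2/k}$.

For a unit vector $u$, the quantity $u^TGu$ is a centered quadratic form in the $\xi_{if}$. Its matrix has Frobenius norm at most $\sqrt k/\tau$ and operator norm at most $1/\tau$. The Hanson–Wright inequality [17, Theorem 6.2.1] gives
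$$\Pr[|u^TGu|>x]\le2\exp\bigl(-c_0\min(x^2\tau^2/k,\ x\tau)\bigr)$$
for an absolute constant $c_0>0$. For $x=\varepsilon NR/2$ this is at most $e^{-10N}$. Take a union bound over a $\frac14$-net of the sphere, of size $9^{2N}$.

(iii) The first bound fails with probability at most $2ke^{-\varepsilon^2N/L}$. The second is the standard bound for matrices with independent bounded centered entries [17, Theorem 4.4.5], and fails with probability at most $2e^{-N}$.

(iv) Apply Lemma 4.1 with $n=N/5$, $\kappa=\varepsilon\tau$ and $x=3N$. Note that $15/(\varepsilon\tau)\le\varepsilon R$. □

Both convex programs range over
$$\mathcal Z=\{Z\succeq0:\ Z_{ii}=1,\ Z\mathbf 1=0\}.$$
Let $Z^*=\sigma\sigma^T$, and define
$$\delta(Z)=1-\frac{\sigma^TZ\sigma}{4N^2}=\frac1{4N^2}\sum_{i,j}|Z^*_{ij}-Z_{ij}|\in[0,1].$$
To *round* $Z$, we split its top eigenvector at the median.

**Lemma 4.3.** *Rounding any $Z\in\mathcal Z$ gives a partition within distance $4N\delta(Z)$ of $\sigma$. On the event of Lemma 4.2, every $Z\in\mathcal Z$ satisfies*
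$$\frac1{N^2}\sum_f\omega_f(X^f)^T(Z^*-Z)X^f\ge(\delta(Z)-8\varepsilon)R .$$

**Proof.** Write $\delta=\delta(Z)$. The matrix $Z$ has trace $2N$ and top eigenvalue at least $2N(1-\delta)$, so its other eigenvalues are at most $2N\delta$. Its top unit eigenvector $u$ therefore has $\langle u,\sigma\rangle^2\ge2N(1-2\delta)$. With the right sign, $\|\sqrt{2N}u-\sigma\|_2^2\le8N\delta$. The rounded partition $s$ is a nearest partition to $\sqrt{2N}u$, so $\|s-\sigma\|_2^2\le32N\delta$. Each swapped pair contributes $8$ to the left side.

For the second claim, expand $X^f=\mu_f\mathbf 1+d_f\sigma/2+\Xi^f$. The terms involving $\mu$ vanish, and the term quadratic in $d$ is $\delta R$. The cross term is at most $4\varepsilon R$ in absolute value, by (i). Since $Z^*-Z$ has zero diagonal, the remaining term is $\langle G,Z^*-Z\rangle/N^2$. Its absolute value is at most $4\|G\|/N\le4\varepsilon R$. □

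### 4.2 A Graph-Based Algorithm

Weight each pair of individuals by their Hamming distance. The weight of a balanced cut $s$ is then a constant plus $Q(s)/2$, where $Q(s)=\|\sum_is_iY_i\|_2^2$.

The algorithm maximizes $\langle YY^T,Z\rangle/N^2$ over $\mathcal Z$ to within an additive $1$, and rounds the result. It then swaps pairs across the cut for as long as some swap increases $Q$. Since $Q$ is an integer in $[0,N^2k]$, this takes polynomial time.

**Theorem 4.4.** *For each $0<\eta<1$ there is a constant $C$ for which the following holds. Suppose that $k\ge C\log N/\gamma$, $Nk\ge C\log N/\gamma^2$, $N\ge C\log(Nk)$, and*
$$t\le(1-\eta)\frac{\gamma k}{2+2\beta}.$$
*Then with probability at least $1-1/N$, the correct partition is the unique maximum balanced cut, and the algorithm finds it.*

By Lemma 2.3(c) and Theorem 3.1(b), this threshold is always within a factor $1+\beta$ of optimal. It is exactly optimal when all nonzero $\alpha_f$ are equal.

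**Proof.** The hypotheses give (4.1) with $L=1$ and $R=\gamma k$. Take $\varepsilon$ small in terms of $\eta$. Apply Lemma 4.2 to the family of all vectors $u/(2N)$ with $u\in\{\pm1\}^{2N}$, together with all vectors $(2\sigma_i\mathbf 1[i\in U]/|U|)_i$ for unswapped sets $U$. The proof has three steps.

*Step 1: the cut value falls linearly with the distance.* Let $s$ be at distance $m\ge1$ from $\sigma$. Let $a,b$ be the vectors of Section 2.2 for $(\sigma,s)$ computed from $X$, and let $a',b'$ be those computed from $Y$. Then
$$Q(\sigma)-Q(s)=4m(N-m)\langle a',b'\rangle .$$

Write $a=d+z_U$ and $b=d+z_S$. By (i), both $|\langle d,z_U\rangle|$ and $|\langle d,z_S\rangle|$ are at most $2\varepsilon R$. By (ii),
$$m(N-m)\,|\langle z_U,z_S\rangle|=\Bigl|\sum_{i\in S}\sigma_i(G\sigma)_i-\sum_{i,j\in S}\sigma_i\sigma_jG_{ij}\Bigr|\le4m\varepsilon NR .$$
Thus $|\langle a,b\rangle-R|\le12\varepsilon R$.

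The errors contribute
$$\langle a',b'\rangle-\langle a,b\rangle=\langle a'-a,b'\rangle+\langle d,b'-b\rangle+\langle z_U,b'-b\rangle .$$
Since $\|b'\|_\infty\le1$, the first two terms have absolute values at most $2t$ and $2\beta t$. By (4.2) and (iv), the third has absolute value at most $2\varepsilon t+2\varepsilon R$. So $\eta R/2\le\langle a',b'\rangle\le2R$, and
$$\eta NRm\le Q(\sigma)-Q(s)\le8NRm.\tag{4.3}$$
In particular, $\sigma$ is the unique maximum.

*Step 2: there is no other local maximum near $\sigma$.* Let $1\le m\le\eta N/20$. Arrange $S$ in pairs $(i_r,j_r)$ with $\sigma_{i_r}=1$ and $\sigma_{j_r}=-1$, and put $y_r=Y_{i_r}-Y_{j_r}$. The gains in $Q$ from the $m$ individual swaps sum to
$$4\Bigl(m(N-m)\langle a',b'\rangle-\sum_{r\ne r'}\langle y_r,y_{r'}\rangle\Bigr).$$
On clean data, (i) and (ii) bound the last sum by $m^2(1+4\varepsilon)R+4m\varepsilon NR$. The errors change each of its terms by at most $4t\le2R$. The gains therefore sum to at least $4mR(\eta N/4-4m-4\varepsilon N)>0$, and some swap increases $Q$.

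*Step 3: the relaxation gives a good start.* The $(i,j)$ entry of $YY^T-XX^T$ is $\langle Y_i,e_j\rangle+\langle e_i,X_j\rangle$. Terms depending on only one index vanish against $Z^*-Z$. Up to such terms, the entry equals
$$\langle Y_i-\tfrac12\mathbf 1,e_j\rangle+\tfrac12\sigma_j\langle e_i,d\rangle+\langle e_i,\xi_j\rangle .$$
The first two terms together have absolute value at most $(1+\beta)t/2$. For each $i$, (4.2) and (iv) give
$$\sum_j|\langle e_i,\xi_j\rangle|=\max_{u\in\{\pm1\}^{2N}}\Bigl\langle e_i,\sum_ju_j\xi_j\Bigr\rangle\le2N(\varepsilon t+\varepsilon R).$$
The entries of $Z^*-Z$ have absolute value at most $2$. With Lemma 4.3, we get
$$\frac{\langle YY^T,Z^*-Z\rangle}{N^2}\ge\bigl(R-(2+2\beta)t\bigr)\delta(Z)-20\varepsilon R\ge(\eta\,\delta(Z)-20\varepsilon)R .$$
For the computed $Z$, the left side is at most $1\le\varepsilon R$. So $\delta(Z)\le21\varepsilon/\eta$, and for small $\varepsilon$ the rounded partition is within distance $\eta^2N/160$ of $\sigma$.

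Since $Q$ only increases, (4.3) keeps all later partitions within distance $\eta N/20$. By Step 2, the search can stop only at $\sigma$. □

### 4.3 A Model-Based Algorithm

For larger $t$, the quadratic objective gives too much weight to features forged by the adversary. We replace the square by Huber's function
$$h(x)=\min_{r\ge\tau}\Bigl(\frac{x^2}{2r}+\frac{r-\tau}2\Bigr)=\begin{cases}x^2/(2\tau),&|x|\le\tau,\\ |x|-\tau/2,&|x|>\tau,\end{cases}$$
and define
$$\Phi_Y(Z)=\sum_fh\Bigl(\tfrac1N\sqrt{(Y^f)^TZY^f}\Bigr).$$
On partitions, this objective passes from max-cut at $\tau=1$ to $g/N$ as $\tau\to0$. It is a minimum of affine functions of $Z$, so it is concave, and the ellipsoid method maximizes it approximately in polynomial time.

Let $\operatorname{clip}(x)$ be the point of $[-1,1]$ nearest to $x$. Given $L$, the algorithm is as follows.

1. Maximize $\Phi_Y$ over $\mathcal Z$ to within an additive $1$, and round the result.
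2. Divide the individuals at random into halves $I$ and $J$ of size $N$.
3. Within $I$, let $a$ be the mean of the rows labelled $+1$ minus the mean of the rows labelled $-1$. Put $w_f=\operatorname{clip}(a_f/\tau)$. Relabel each $j\in J$ by the sign of $\langle Y_j-\bar Y_J,w\rangle$, where $\bar Y_J$ is the mean row of $J$.
4. Exchange $I$ and $J$ and repeat step 3, for $\lceil\log_2N\rceil+2$ rounds in all.

**Theorem 4.5.** *There is an absolute constant $C$ for which the following holds. If (4.1) holds and $t\le R(L)/C$, then with probability at least $1-1/N$ the algorithm misclassifies at most $2L\log2k$ individuals.*

For frequencies bounded away from $0$ and $1$, this is close to optimal. By Lemma 2.3(b) and Theorem 3.1(b), a budget of $O(R(L))$ forces $L$ misclassifications.

We prove the theorem through two lemmas. Let $\varepsilon$ be a small absolute constant, and take $C$ large enough that $t\le\varepsilon R$ and $10\log N/\tau\le\varepsilon R$.

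The random halves are independent of $X$. With probability $1-e^{-\Omega(N)}$, each contains $(\frac12\pm\varepsilon)N$ members of each population, and we fix such halves. A labelling of a half with at most $N/20$ errors then has two classes of size at least $0.4N$. The coefficient vector $c$ of its difference of means satisfies $\|c\|_1=2$ and $\|c\|_2^2\le5/N$. We apply Lemma 4.2 to the family of these vectors.

**Lemma 4.6.** *On the event of Lemma 4.2, step 1 returns a partition within distance $O(\varepsilon N)$ of $\sigma$.*

**Proof.** The map $x\mapsto\sqrt{x^TZx}$ is a seminorm bounded by $\|x\|_1$, and $h$ is 1-Lipschitz. Hence $|\Phi_Y-\Phi_X|\le2t$ on $\mathcal Z$.

Let $\Psi\ge\Phi_X$ be the affine function obtained by taking $r=1/\omega_f$ in the definition of $h$. We bound $\Psi(Z^*)-\Phi_X(Z^*)$. At $Z^*$ the argument of $h$ is $|d_f+z_f|$, where $|z_f|\le\varepsilon\tau$ by (iii). The chosen quadratic is tangent to the convex function $h$ at $d_f$, so its excess is at most $\omega_fz_f^2/2\le\varepsilon^2\tau/2$. The excess is zero if $\alpha_f\le\tau/2$, and every other feature contributes at least $\tau/4$ to $R$. Therefore $\Psi(Z^*)-\Phi_X(Z^*)\le2\varepsilon^2R$.

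For the computed $Z$, Lemma 4.3 now gives
$$\tfrac12(\delta(Z)-8\varepsilon)R\le\Psi(Z^*)-\Psi(Z)\le2\varepsilon^2R+4t+1 .$$
So $\delta(Z)=O(\varepsilon)$, and the rounding bound of Lemma 4.3 applies. □

**Lemma 4.7.** *On the event of Lemma 4.2, and outside a further event of probability $O(N^{-4})$, the following holds for every integer $m$ with $L\log2k\le m\le N/40$. From any labelling of either half with at most $2m$ errors, step 3 produces a labelling of the other half with fewer than $m$ errors, counting ties as errors.*

**Proof.** For such a labelling of $I$, write
$$a=\rho d+z+\bar e,\qquad z=\sum_ic_i\xi_i,\qquad\bar e=\sum_ic_ie_i .$$
Here $\rho=\frac12\sum_ic_i\sigma_i\in[\frac78,1]$ and $\|\bar e\|_1\le2t$.

*The signal.* We claim that for every real $y$,
$$d_f\operatorname{clip}\Bigl(\frac{\rho d_f+y}\tau\Bigr)\ge\frac{\omega_f\alpha_f^2}4+\mathbf 1[\alpha_f\le\tau/2]\,\frac{d_fy}\tau-5(|y|-\tau/8)_+ .$$
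By symmetry, assume $d_f\ge0$. There are three cases.

- If $\alpha_f\le\tau/2$, the claim follows from $\operatorname{clip}(x)\ge x-(x-1)_+$.
- If $\alpha_f>\tau/2$ and $|y|\le\alpha_f/2$, then $\rho d_f+y\ge3\alpha_f/8$, so the left side is at least $\frac38\omega_f\alpha_f^2$.
- Otherwise $|y|-\tau/8\ge\alpha_f/4$, so the right side is at most $-\alpha_f$.

Put $y=z_f+\bar e_f$ and sum over $f$. By (i) and (iv),
$$\langle d,w\rangle\ge R/4-2\varepsilon R-t-5(\varepsilon R+2t)\ge R/5.\tag{4.4}$$

*The noise.* Let $z'$ be either $\frac1N\sum_{j\in J}\xi_j$, or $\frac1m\sum_{j\in V}\sigma_j\xi_j$ for a set $V\subseteq J$ of size $m$. For each $m$, there are at most $N^{6m}$ choices of the half, its labelling and $z'$. Fix one.

The vector $w^0=\operatorname{clip}((\rho d+z)/\tau)$ depends only on the clean rows in $I$, so it is independent of $z'$. We have $\sum_f\min(1,\alpha_f^2/\tau^2)\le H/\tau^2$. Together with (iii), this gives
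$$\|w^0\|_2^2\le C_1(H+k/N)/\tau^2$$
for an absolute constant $C_1$. Condition on any rows in $I$ for which this bound holds. Hoeffding's inequality and (4.1) give
$$\Pr\bigl[|\langle z',w^0\rangle|>\varepsilon R\bigr]\le2\exp\Bigl(-\frac{2\varepsilon^2mH^2}{C_1(H+k/N)}\Bigr)\le N^{-10m}.$$

Next apply Lemma 4.1 with $n=m$, $\kappa=\tau$ and $x=10m\log N$. Except with probability $eN^{-10m}$, we have $\operatorname{ex}_\tau(z')\le\varepsilon R$. Since $\|w-w^0\|_1\le2t/\tau$ and $\|w-w^0\|_\infty\le2$, inequality (4.2) yields
$$|\langle z',w\rangle|\le\varepsilon R+2t+2\varepsilon R\le5\varepsilon R.\tag{4.5}$$
By a union bound, (4.5) holds for all $m$ and all choices, except with probability $O(N^{-4})$.

*Conclusion.* Let $V\subseteq J$ have size $m$. By (4.4) and (4.5),
$$\frac1m\sum_{j\in V}\sigma_j\langle Y_j-\bar Y_J,w\rangle\ge(1-2\varepsilon)\frac R{10}-10\varepsilon R-2t>0 .$$
So $V$ contains a correctly labelled individual. As $V$ was arbitrary, there are fewer than $m$ errors. □

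**Proof of Theorem 4.5.** Apart from ties, step 3 commutes with negating all labels. So we may assume that the output of step 1 is close to $\sigma$ rather than $-\sigma$. By Lemma 4.6, it has at most $2\lfloor N/40\rfloor$ errors.

By Lemma 4.7, a round that starts from $n$ errors ends with fewer than $\max(\lceil n/2\rceil,\lceil L\log2k\rceil)$ errors. After the last two rounds, each half has at most $L\log2k$ errors. The failure probabilities sum to less than $1/N$. □

## References

[1] P. Awasthi, V. Chatziafratis, X. Chen, and A. Vijayaraghavan. Adversarially robust low dimensional representations. arXiv:1911.13268.

[2] A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. In *NeurIPS*, 2019.

[3] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

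[4] A. Blum, A. Coja-Oghlan, A. Frieze, and S. Zhou. Separating populations with wide data: a spectral analysis. *Electronic Journal of Statistics*, 3, 2009.

[5] K. Chaudhuri, E. Halperin, S. Rao, and S. Zhou. A rigorous analysis of population stratification with limited data. In *Proceedings of SODA*, 2007.

[6] P. Delgosha, H. Hassani, and R. Pedarsani. Robust classification under $\ell_0$ attack for the Gaussian mixture model. arXiv:2104.02189.

[7] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning*, 1, 2019.

[8] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165, 2016.

[9] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer. Optimal robust community detection. arXiv:2611.25157.

[10] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

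[11] S. Jana, K. Yang, and S. Kulkarni. Adversarially robust clustering with optimality guarantees. arXiv:2306.09977.

[12] A. Liu and A. Moitra. Minimax rates for robust community detection. arXiv:2207.11903.

[13] Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos. On robust mean estimation under coordinate-level corruption. In *Proceedings of ICML*, 2021.

[14] Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

[15] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Learning communities in the presence of errors. arXiv:1511.03229.

[16] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50, 2022.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, first edition, 2018.

[18] S. Zhou. Semidefinite programming relaxations and debiasing for MAXCUT-based clustering. arXiv:2401.10927.
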